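# Sequencing in One-to-Many Bargaining: Beating the Guarantee of an Arbitrary Sequence Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) that deploys Wi-Fi together with venue owners (VOs) negotiates with them one at a time, and its payoff depends on the sequence. We determine how well the best sequence can be approximated in the Nash bargaining model of Yu, Cheung, and Huang, where the sequence is fixed in advance and the number of time periods is part of the input. Every sequence gives the MNO at least half of its best payoff. We prove that, for every constant $0<\eta<1/2$, finding a sequence that gives it a fraction $1/2+\eta$ is PSPACE-hard. The same threshold holds for a planner who chooses the sequence to maximize social welfare. Under asymmetric bargaining, the threshold equals the MNO's bargaining power, which may be any fixed rational in $(0,1)$. Finding an exactly optimal sequence is PSPACE-hard even with one time period and the benefit function $\sqrt{x}$, when the data are written in binary. Finally, under symmetric bargaining the optimal sequence improves on the worst or a random sequence by at most 100%, and both bounds are tight.

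## 1 Introduction

### 1.1 Motivation

A *mobile network operator* (MNO) that offloads cellular traffic to public Wi-Fi needs agreements with *venue owners* (VOs). The venues are substitutes, because each new hotspot lowers the value of the others. When agreements are negotiated one at a time, the terms of an early agreement depend on the negotiations that remain if it fails. The sequence therefore affects both the MNO's payoff and the set of venues that receive Wi-Fi. Any buyer with many substitutable suppliers faces the same issue.

Yu, Cheung, and Huang [1] modeled this process by sequential Nash bargaining [2] and asked for the best sequence. They showed where to place two types of VOs, one that always signs and one that never does. For the remaining $N_2$ VOs, their algorithm tries all $N_2!$ orders, and they remarked that a further reduction appears difficult. Their simulations found gains of up to 45.3% over the worst sequence and 14.8% over a random one.

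Three questions remain: (i) *Can a best, or nearly best, sequence be found efficiently?* (ii) *Can the result of a given sequence be predicted efficiently?* (iii) *How much can the sequence matter?*

### 1.2 Our Work

We answer the three questions in the worst case. Throughout, the MNO has the same bargaining power $\beta$ against every VO, where $\beta\in(0,1)$ is a fixed rational. The model of [1] is the case $\beta=1/2$. As in [1], the sequence is fixed before bargaining starts.

In the first part, we study an *exogenous* sequence. The MNO's payoff equals the value of an online selection game in which each VO is available with probability $\beta$. It follows that every sequence gives the MNO at least a fraction $\beta$ of the largest possible social welfare.

In the second part, we study an *endogenous* sequence and show that improving this guarantee is PSPACE-hard. The algorithm is only asked for a permutation. It need not evaluate that permutation or conduct any negotiation.

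The main contributions are as follows.

- *The exact approximation threshold.* When the number of periods is part of the input, it is PSPACE-hard to find a sequence that attains a fraction $\beta+\eta$ of the optimum, for any constant $0<\eta<1-\beta$. This holds for the MNO's payoff and for social welfare (Theorem 2).
- *Hardness of prediction.* In the same setting, it is PSPACE-hard to estimate the payoff or the welfare of a given sequence within the ratio $\beta+\eta$ (Theorem 1).
- *Hardness with one period.* Exact sequencing is PSPACE-hard with a single period, binary-encoded data, and the function $\sqrt{x}$ used in the examples of [1] (Theorem 3).
- *The value of sequencing.* Over all instances, the supremum of the relative gain over the worst sequence, and also over a random sequence, is $1/\beta-1$ (Corollary 1).

The instances behind Theorems 1 and 2 have polynomial size, with a degree that depends on $\beta$ and $\eta$. We make no claim about the hardness of approximation with a fixed number of periods.

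### 1.3 Literature Review

#### 1.3.1 One-to-Many Bargaining

Gao *et al.* [3] and Moresi *et al.* [4] studied models without cooperation costs, in which the buyer's payoff does not depend on the sequence. Reference [1] added these costs and derived the recursion from which we start. It also gave a coin-flipping interpretation of the payoff when every VO has a nonnegative net benefit. Marx and Shaffer [5], Raskovich [6], and Münster and Reisinger [7] analyzed preferred negotiation orders in other structured settings. These works do not determine the computational complexity of sequencing.

#### 1.3.2 Complexity of Online Selection

When one item is to be selected, choosing the best inspection order is NP-hard [8] but admits an approximation scheme [9]. Condon *et al.* [10] proved that several stochastic games are PSPACE-hard to approximate. References [11], [12] give such results, for some constant ratio, in online matching and matroid selection. There the instance fixes the order of moves, and the reductions rely on that order. For random arrivals, Teng and Yang [13] proved APX-hardness and #P-hardness results.

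Our reduction must withstand every order, reach the tight ratio, and recover its answer from an order alone. We know of no published PSPACE-hardness result for choosing an arrival order.

#### 1.3.3 Techniques

We use the arithmetization of quantified formulas [14], [15], the merging of claims by interpolation [16], proofs of proximity [17], [18], and the encoding of local tests as conflicts [19]. Protecting a protocol against tampering with its random moves goes back to [10]. Our step from eliminating candidate answers to deciding a formula follows work on membership comparability [20], [21].

Rubinstein and Singla [22] identified the advantage of making high-value decisions first. They and Zhang [23] used error-correcting codes so that many low-value selections pin down the high-value ones. Zhang's random-order analysis also counts arrivals by time bins, much as we do. Their lower bounds concern competitive ratios under adversarial or random orders. Our new ingredient uses diminishing returns to hide which decisions are the high-value ones until after the order has been chosen.

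Section 2 describes the model. Sections 3 and 4 treat exogenous and endogenous sequences. Section 5 bounds the gain from sequencing, and Section 6 concludes. All proofs are in the appendices.

## 2 System Model

### 2.1 Basic Settings

We use the model of [1]. There are $T$ time periods and a set $\mathcal N$ of $N$ VOs. Wi-Fi at venue $e$ offloads $X_e^t\ge0$ units of traffic in period $t$. It also creates a net benefit $Q_e\in\mathbb R$, which is revenue and advertising profit minus deployment cost. Deploying Wi-Fi at a set $S$ of venues yields the *social welfare*

$$\Psi(S)=\sum_{t=1}^T f_t\Big(\sum_{e\in S}X_e^t\Big)+\sum_{e\in S}Q_e ,$$

where each $f_t$ is increasing and concave with $f_t(0)=0$. By concavity, $\Psi$ is submodular: the increment from adding a VO can only fall as the set grows. We write $\Psi^*=\max_S\Psi(S)$ and $[k]=\{1,\dots,k\}$.

Theorems 1 and 2 hold for the following restricted inputs.

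**Definition 1.** An instance is *simple* if every $X_e^t$ is 0 or 1, every $Q_e$ is an integer, and
$$f_t(x)=x+a_t\min\{x,c_t\},$$
where $a_t$ is a positive integer and $c_t\in\{0,1,2,3\}$. All numbers are written in unary.

### 2.2 MNO's Payoff and Realized Social Welfare

Under the sequence $\boldsymbol l=(l_1,\dots,l_N)$, the MNO bargains with VO $l_k$ at step $k$. Suppose that the set $S$ has signed during the first $k$ steps. Let $W_k(S)$ be the eventual social welfare minus the payoffs of the VOs after step $k$. In particular, $W_N=\Psi$.

The surplus at stake in step $k$ is
$$\Delta_k(S)=W_k(S\cup\{l_k\})-W_k(S).$$
Under the Nash bargaining solution with weights $\beta$ and $1-\beta$, the parties agree if and only if $\Delta_k(S)\ge0$. The VO's payoff is then $(1-\beta)\Delta_k(S)$, and it is zero otherwise. Hence

$$W_{k-1}(S)=W_k(S)+\beta\max\{\Delta_k(S),0\}.\tag{1}$$

For $\beta=1/2$, this is Lemma 1 of [1] in different notation. The MNO's payoff is $U^{\boldsymbol l}=W_0(\emptyset)$. We write $\Psi^{\boldsymbol l}$ for the welfare of the set that actually signs.

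**Table 1: Main Notations**

| Symbol | Meaning |
|---|---|
| $\beta$ | MNO's bargaining power |
| $\Psi^*$ | Largest welfare of any deployment |
| $\Psi^{\boldsymbol l}$ | Welfare realized under sequence $\boldsymbol l$ |
| $U^{\boldsymbol l}$ | MNO's payoff under sequence $\boldsymbol l$ |
| $U^{\max},U^{\min},U^{\rm ave}$ | Maximum, minimum, and average of $U^{\boldsymbol l}$ over all sequences |

## 3 Bargaining with an Exogenous Sequence

### 3.1 An Equivalent Selection Game

In the *selection game*, the VOs arrive in the order $\boldsymbol l$. Each is *available* independently with probability $\beta$, and this is revealed on arrival. The MNO may accept an available VO at that moment, and its decisions are final. It receives $\Psi$ of the accepted set.

**Proposition 1.** *$W_k(S)$ is the best expected reward in the selection game, given that $S$ was accepted during the first $k$ steps. In particular, $U^{\boldsymbol l}$ is the value of the game.*

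**Example 1.** In the two-VO example of [1], red alone has welfare $1$, white alone has $1.5$, and the pair has $0.5$. With $\beta=1/2$, the selection game is worth $\frac12\cdot1+\frac14\cdot1.5=0.875$ when red is first. It is worth $\frac12\cdot1.5+\frac14\cdot1=1$ when white is first. These are the payoffs found in [1].

**Proposition 2.** *Every sequence satisfies $\beta\Psi^*\le U^{\boldsymbol l}\le\Psi^{\boldsymbol l}\le\Psi^*$.*

Thus an arbitrary sequence attains a fraction $\beta$ of the optimum for both payoff and welfare.

### 3.2 Predicting the Bargaining Result

**Theorem 1.** *Fix $0<\eta<1-\beta$. Given a simple instance, a sequence $\boldsymbol l^0$, and a rational $V>0$, it is PSPACE-complete under polynomial-time many-one reductions to distinguish the following cases:*

*(i) $U^{\boldsymbol l^0}\ge V$;*

*(ii) $\Psi^{\boldsymbol l}\le(\beta+\eta)V$ for every sequence $\boldsymbol l$.*

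Since $U^{\boldsymbol l}\le\Psi^{\boldsymbol l}$, this gap applies to each of $U^{\boldsymbol l^0}$, $\Psi^{\boldsymbol l^0}$, and $U^{\max}$. For simple instances, an NP oracle suffices to compute $\Psi^*$, and hence to estimate all three quantities within the ratio $\beta$. Any better constant ratio is PSPACE-hard.

## 4 Bargaining with an Endogenous Sequence

### 4.1 The Approximation Threshold

We now state the main theorem.

**Theorem 2.** *Fix $0<\eta<1-\beta$. Given a simple instance, it is PSPACE-hard under polynomial-time Turing reductions to find a sequence $\boldsymbol l$ with*
$$\Psi^{\boldsymbol l}\ge(\beta+\eta)\,U^{\max}.\tag{2}$$
*In particular, each of the following tasks is PSPACE-hard:*

*(i) find $\boldsymbol l$ with $U^{\boldsymbol l}\ge(\beta+\eta)\,U^{\max}$;*

*(ii) find $\boldsymbol l$ with $\Psi^{\boldsymbol l}\ge(\beta+\eta)\max_{\boldsymbol l'}\Psi^{\boldsymbol l'}$.*

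For simple instances, both optima can be found in polynomial space by enumerating the sequences and evaluating (1) depth first. Together with Proposition 2, the theorem shows that $\beta$ is the best constant ratio achievable in polynomial time, unless P = PSPACE.

### 4.2 Structural Property of the Hard Instances

Theorems 1 and 2 rest on the next proposition. A *formula* means a closed quantified Boolean formula in prenex form. Deciding its truth is PSPACE-complete [24].

**Proposition 3.** *Fix $\varepsilon\le1/4$ with $1/\varepsilon$ a power of two. There is a constant $R\ge3$ with the following property. From formulas $\varphi_1,\dots,\varphi_R$, one can compute in polynomial time a simple instance, a unit of money, and sequences $\boldsymbol l^1,\dots,\boldsymbol l^R$. From any sequence $\boldsymbol l$, one can compute in polynomial time scores $y_1(\boldsymbol l),\dots,y_R(\boldsymbol l)\in[0,1]$. With payoffs measured in that unit:*

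*(i) if $\varphi_\mu$ is true, then $U^{\boldsymbol l^\mu}\ge1-\varepsilon$;*

*(ii) every $\boldsymbol l$ satisfies $\frac1R\sum_\mu y_\mu(\boldsymbol l)\le\varepsilon$, and a uniformly random $\boldsymbol l$ satisfies $\mathbb E\,y_\mu(\boldsymbol l)\le\varepsilon$ for each $\mu$;*

*(iii) every $\boldsymbol l$ satisfies*
$$U^{\boldsymbol l}\le\beta+14\varepsilon+\sum_{\mu:\ \varphi_\mu\text{ is true}}y_\mu(\boldsymbol l).$$

A sequence can therefore favor only a few of the formulas, and it is good only if it favors a true one. We outline the construction informally.

*A payoff above $\beta$ requires unpredictable choices.* The MNO fills many positions, each with several interchangeable VOs. By taking whichever VO is available, it fills almost all of them. If its choices must come from a short list fixed beforehand, it fills only a fraction close to $\beta$. We read its choices as the challenges of an interactive proof. For a false formula, almost all challenges must come from short lists determined by the prover's messages.

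*The messages must precede the challenges.* Messages are much longer than challenges, so they are carried by many low-value VOs. The MNO would like to schedule the few high-value VOs first. To prevent this, we place the VOs on grids. Because of diminishing returns, the value of a VO depends on the direction of the line along which the MNO signs. The permitted lines are determined by choices elsewhere in the game. For a typical set of lines, every direction is spread evenly through any given sequence.

*The sequence must reveal an answer.* The $R$ formulas use the same VOs but require very different orders of the rounds. The score $y_\mu$ records how often the sequence contains a long piece of the $\mu$-th order.

### 4.3 Special Case: One Time Period

**Theorem 3.** *Finding a sequence that maximizes $U^{\boldsymbol l}$ is PSPACE-hard under polynomial-time Turing reductions even when $T=1$ and $f_1(x)=\sqrt x$, with rational $X_e^1$ and $Q_e$ written in binary.*

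Unless P = PSPACE, no polynomial-time rule can replace the exhaustive search of [1], even in the setting of its introductory examples.

## 5 Influence of the Bargaining Sequence

For instances with $\Psi^*>0$, consider the normalized maximum gap and deviation of [1]:
$$\mathrm{NMG}=\frac{U^{\max}-U^{\min}}{U^{\min}},\qquad \mathrm{NMD}=\frac{U^{\max}-U^{\rm ave}}{U^{\rm ave}}.$$

**Corollary 1.** *Over all such instances, with any numbers of VOs and periods, both NMG and NMD have supremum $1/\beta-1$.*

For symmetric bargaining, both suprema are 100%. Randomizing the sequence uniformly gives no better worst-case guarantee than taking the worst sequence.

## 6 Conclusion

With an unrestricted number of periods, the MNO's bargaining power is the exact approximation threshold of the sequencing problem. Every sequence reaches it, and exceeding it by a constant is PSPACE-hard for both the MNO and a social planner. Exact sequencing remains PSPACE-hard with one period.

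The proof uses the MNO's commitment to its sequence. It does not cover an MNO that chooses the next VO after seeing each outcome.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Recursion (1) can be written as
$$W_{k-1}(S)=(1-\beta)W_k(S)+\beta\max\{W_k(S),\,W_k(S\cup\{l_k\})\}.$$
This is the dynamic programming equation of the selection game, and the terminal values agree. ∎

*Proof of Proposition 2.* The VOs' payoffs are nonnegative, so $U^{\boldsymbol l}\le\Psi^{\boldsymbol l}\le\Psi^*$.

For the lower bound we use a standard sampling argument (see [25]). Let $\Psi(S^*)=\Psi^*$. For $e\in S^*$, let $g_e$ be the increment of $\Psi$ when $e$ is added to its predecessors in $S^*$. Then $\sum_e g_e=\Psi^*$. Accept exactly the available members of $S^*$. By submodularity, each accepted $e$ adds at least $g_e$. The expected reward is therefore at least $\beta\Psi^*$. ∎

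## Appendix B: Preliminary Lemmas I

A *constrained coverage problem* on $\mathcal N$ has an objective
$$v(S)=\sum_D w_D\min\{|S\cap D|,1\}$$
and a list of *forbidden sets*, each of size one to four. Here $D$ ranges over a list of subsets of $\mathcal N$, and the weights $w_D$ are positive integer multiples of $1/\kappa$ for some integer $\kappa$. A set is *feasible* if it contains no forbidden set.

**Lemma 1.** *Let $\Pi>v(\mathcal N)$ be an integer. In time polynomial in $N$, $\kappa$, $\Pi$, and the lengths of the lists, one can build a simple instance with*
$$\Psi(S)/\kappa=v(S)-\Pi\cdot\#\{\text{forbidden sets contained in }S\}.$$
*For every $\boldsymbol l$, $U^{\boldsymbol l}/\kappa$ is the largest expected value of $v$ among selection policies that keep the accepted set feasible.*

*Proof.* Create one period for each $D$, with $(a_t,c_t)=(\kappa w_D,1)$. Create one for each forbidden set $E$, with $(a_t,c_t)=(\kappa\Pi,|E|-1)$. Let $X^t$ be the indicator of the corresponding set, and put
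$$Q_e=-\sum_tX_e^t-\kappa\Pi\cdot\#\{E:e\in E\}.$$
The formula follows from $\mathbf 1[E\subseteq S]=|S\cap E|-\min\{|S\cap E|,|E|-1\}$.

Feasible sets have nonnegative welfare, while infeasible sets and all their supersets have negative welfare. A policy is therefore improved by stopping just before its first violation. ∎

For these instances, we always take $\kappa$ as the unit of money.

**Lemma 2.** *Let $1/\gamma$ be an integer. In a universe of size $m$, consider sets of size at least $\gamma m$ whose pairwise intersections have size at most $\gamma^2m/2$. There are fewer than $2/\gamma$ of them.*

*Proof.* Otherwise, $2/\gamma$ of the sets have a union of size at least $2m-\binom{2/\gamma}{2}\gamma^2m/2>m$. ∎

Finite fields of characteristic two can be constructed in deterministic time polynomial in their degree [26]. The next lemma is the usual concatenation of Reed–Solomon and Hadamard codes.

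**Lemma 3.** *Let $a\ge2$ and $k$ be powers of two, and let $b\ge1$ satisfy $k\ge(2a^2b)^2$. There is a map $\mathrm{Enc}:\{0,1\}^b\to[a]^k$, computable in time polynomial in $k$, under which the images of distinct strings agree in at most a fraction $3/(2a)$ of the positions.*

*Proof.* Let $A$ be the least power of $a$ that is at least $2ab$. Read the input as a polynomial $g$ of degree less than $b$ over $\mathrm{GF}(A)$. List $\ell(g(x))$ for all $x\in\mathrm{GF}(A)$ and all $\mathrm{GF}(a)$-linear maps $\ell:\mathrm{GF}(A)\to\mathrm{GF}(a)$. Two such lists agree in at most a fraction $b/A+1/a\le3/(2a)$ of the positions. Their length $A^2$ divides $k$, so we can repeat them to length $k$. ∎

We quote the existence of proofs of proximity in the following form.

**Lemma 4** ([17], [18]). *For each $\delta>0$ there are a constant $q$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $\mathcal C(z,h)$, the algorithm outputs a nonempty list of tests. Each test is a Boolean function of $q$ bits of $(z,\pi)$, where $\pi$ is a string of new variables. Call $z$ acceptable if $\mathcal C(z,h)=1$ for some $h$.*

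*(i) If $z$ is acceptable, some $\pi$ makes every test pass.*

*(ii) If at least a fraction $\delta$ of the tests pass on $(z,\pi)$, then $z$ is within relative Hamming distance $\delta$ of an acceptable string.*

The version with a witness $h$ follows from the version for circuit inputs. Repeat $z$ until it is at least as long as $h$, let the circuit check that the copies are equal, and use proximity $\delta/2$. A constant number of independent repetitions brings the soundness error below $\delta$.

We also use Hoeffding's inequality. A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_i c_i^2)$.

## Appendix C: Preliminary Lemmas II

We describe a protocol in which a false formula cannot survive more than $K$ unfavorable challenges, however the other challenges are chosen.

**Polynomials.** Let $\varphi$ have $\nu\ge1$ variables and size at most $n$. Let $B$ be the number of rounds, and let $\mathbb F$ be a field with at least $2B$ elements. Let $F_0$ be the usual arithmetization of the quantifier-free part of $\varphi$. Its total degree is at most $n$.

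Following [15], process the quantifiers from the innermost to the outermost. For each quantifier, first linearize all $\nu$ variables in turn, and then eliminate the quantified variable. Every step has the form
$$F_\lambda(x)=H_\lambda\big(x,F_{\lambda-1}(x^{\lambda,0}),F_{\lambda-1}(x^{\lambda,1})\big),\tag{3}$$
where $x^{\lambda,b}$ is $x$ with the variable $x_i$ treated in that step set to $b$. The function $H_\lambda(x,A_0,A_1)$ is

- $(1-x_i)A_0+x_iA_1$ for a linearization;
- $A_0A_1$ for a universal quantifier;
- $1-(1-A_0)(1-A_1)$ for an existential quantifier.

There are $K=\nu(\nu+1)\le2n^2$ steps. Linearization does not increase the total degree, and quantifiers are applied to multilinear polynomials. So every $F_\lambda$ has total degree at most $2n$. The last polynomial $F_K$ is the constant $1$ if $\varphi$ is true, and $0$ otherwise.

**Curves.** Fix distinct elements $\alpha_{s,b}\in\mathbb F$ for $s\in[B]$ and $b\in\{0,1\}$. Given *challenges* $r_1,\dots,r_B\in\mathbb F$, we define polynomial curves $\gamma_{s,\lambda}:\mathbb F\to\mathbb F^\nu$ by induction on $s$.

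The curves with $s=1$ or $\lambda=K$ are zero. For $s>1$ and $1\le\lambda\le K$, the curve $\gamma_{s,\lambda-1}$ is the Lagrange interpolant of
$$\gamma_{s,\lambda-1}(\alpha_{s',b})=\big(\gamma_{s',\lambda}(r_{s'})\big)^{\lambda,b}\qquad(s'<s,\ b\in\{0,1\}).$$
The curves of round $s$ have degree less than $2B$ and depend only on $r_1,\dots,r_{s-1}$.

**Logs.** A *log* is a list $(g_1,r_1,\dots,g_B,r_B)$. Each $g_s=(g_{s,0},\dots,g_{s,K})$ consists of univariate polynomials of degree at most $4nB$. The log is *valid* if $g_{s,0}=F_0\circ\gamma_{s,0}$ and $g_{s,K}=1$ for all $s$, and
$$g_{s',\lambda}(r_{s'})=H_\lambda\big(\gamma_{s',\lambda}(r_{s'}),\,g_{s,\lambda-1}(\alpha_{s',0}),\,g_{s,\lambda-1}(\alpha_{s',1})\big)\tag{4}$$
for all $s'<s$ and $1\le\lambda\le K$. Validity can be checked in polynomial time.

The *prefix* of round $s$ is $p_s=(g_1,r_1,\dots,r_{s-1},g_s)$. Let $\lambda_s$ be the least $\lambda$ for which the polynomial $g_{s,\lambda}-F_\lambda\circ\gamma_{s,\lambda}$ is nonzero. Let $Z(p_s)$ be the set of roots of that polynomial, or the empty set if there is no such $\lambda$. Then $|Z(p_s)|\le4nB$.

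**Lemma 5.** *(i) If $\varphi$ is true, the choice $g_{s,\lambda}=F_\lambda\circ\gamma_{s,\lambda}$ gives a valid log for any challenges. Here $g_s$ depends only on $r_1,\dots,r_{s-1}$.*

*(ii) If $\varphi$ is false, every valid log has $r_s\in Z(p_s)$ in all but at most $K$ rounds.*

*Proof.* Part (i) follows from (3) and the definition of the curves.

For (ii), validity and $F_K=0$ give $1\le\lambda_s\le K$ for every $s$. Suppose that $r_{s'}\notin Z(p_{s'})$, and put $\lambda=\lambda_{s'}$. The left side of (4) then differs from $F_\lambda(\gamma_{s',\lambda}(r_{s'}))$. By (3) and (4), $g_{s,\lambda-1}\ne F_{\lambda-1}\circ\gamma_{s,\lambda-1}$ for every $s>s'$. Hence $\lambda_s<\lambda_{s'}$ for every $s>s'$. The exceptional rounds thus have distinct values of $\lambda_s$. ∎

## Appendix D: Construction for Proposition 3

We build a constrained coverage problem and apply Lemma 1. VOs are grouped into *cells*, cells into *blocks*, blocks into *units*, and units into *epochs*. A block holds one round of the protocol, and a unit holds a complete run.

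### D.1 Parameters

Choose the following constants in order.

- $d\ge2$ is a power of two with $(1-\beta)^d\le\varepsilon$.
- $\Gamma$ is an alphabet of size $4/\varepsilon^2$.
- $q$ is given by Lemma 4 for $\delta=\varepsilon/4$.
- $\Lambda=[d]\times\Gamma\times\{0,1\}^q$ is the set of *labels*. The three parts of a label are its *coin*, *symbol*, and *view*.
- $L=|\Lambda|/\varepsilon$.
- $C\ge L$ is a power of two with $L^2\exp(-2C/L^4)\le\varepsilon^2/3$.
- $R=2^\rho=2L/\varepsilon^2$ and $J=1/\varepsilon$.

Let $n$ be a power of two that bounds the sizes of the formulas and exceeds a sufficiently large constant. Put $B=n^\rho$. Since $\rho\ge3$, we have $2n^2\le\varepsilon B$.

Set $k_0=1$, and for $j=1,\dots,L$ define the following.

- $b_j\ge1$ is a polynomial number of bits that suffices to write down one prefix over each of $\mathbb F_1,\dots,\mathbb F_{j-1}$, for any round and any of the formulas.
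- $k_j$ is the least power of two that is at least $\max\{nk_{j-1},\ nb_j,\ (2|\Gamma|^2b_j)^2\}$.
- $\mathrm{Enc}_j:\{0,1\}^{b_j}\to\Gamma^{k_j}$ is the code of Lemma 3. Distinct codewords agree in at most $\varepsilon^2k_j/2$ positions.
- $\mathbb F_j$ is the field of size $d^{Ck_j}$. We identify its elements with arrays $r=(r_{c,k})\in[d]^{C\times k_j}$.

As $L$ is constant, all $b_j$ and $k_j$ are polynomial in $n$.

### D.2 Cells, Blocks, and Units

Let $\mathcal G=[k_1]\times\dots\times[k_L]$. A *line of direction $j$* consists of the $k_j$ points obtained by varying coordinate $j$ of a point. Its $k$-th point is the one whose $j$-th coordinate is $k$.

A cell has one VO for each pair of a point in $\mathcal G$ and a label in $\Lambda$. The value of a set $S$ in a cell is
$$\sum_{j=1}^L\frac1{k_j}\,\#\big\{(x_1,\dots,x_j):\ S\text{ has a VO of this cell at the point }x\big\}.$$
This is a weighted coverage function.

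Suppose that $S$ has $m$ VOs in the cell, at distinct points of one line of direction $j$. The $j$-th term is $m/k_j$. A term with $j'<j$ is at most $1/k_{j'}$, and a term with $j'>j$ is at most $k_j/k_{j'}$. Hence
$$\frac m{k_j}\le\text{value of the cell}\le\frac m{k_j}+\frac Ln.\tag{5}$$
A single VO has cell value at most $L/n$.

A block has $C$ cells, indexed by $[C]$. A unit has $B$ blocks, indexed by $[n]^\rho$.

We identify $[R]$ with $\{0,1\}^\rho$ and call its elements *modes*. Mode $\mu$ orders the blocks lexicographically, with coordinate $i$ increasing if $\mu_i=0$ and decreasing if $\mu_i=1$. Under mode $\mu$, the $s$-th block in this order is the block of *round* $s$.

### D.3 Layouts and Plans

A *layout* is an element $\theta$ of $\Theta=([L]\times\mathcal G)^C$. It assigns a direction and a point, and thus a line, to each cell index $c$. The assignment is the same in all blocks of the unit. The size of $\Theta$ is a power of two and is polynomial in $n$.

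Under $\theta$, a VO is *active with direction $j$* if its cell has direction $j$ and its point lies on the cell's line. Such a VO has *weight* $1/(BCk_j)$. We write $w(\cdot)$ for the total weight of a set of active VOs.

Fix a mode and a layout. For a round $s$, a direction $j$, an element $r\in\mathbb F_j$, a string $M\in\{0,1\}^{b_j}$, and a view $\sigma$, define a set
$$Y_{s,j}(r,M,\sigma)$$
of active VOs as follows. For each cell $c$ of direction $j$ in round $s$, and each $k\in[k_j]$, it contains the VO at the $k$-th point of the cell's line with label $(r_{c,k},\ \mathrm{Enc}_j(M)_k,\ \sigma)$.

A *plan* $P$ for a unit consists of a mode $\mu$, a layout $\theta$, a view $\sigma$, and a valid log for $\varphi_\mu$ over each of $\mathbb F_1,\dots,\mathbb F_L$. Let $r_{s,j}$ and $p_{s,j}$ be the challenge and prefix of round $s$ in the $j$-th log. Let $M_{s,j}\in\{0,1\}^{b_j}$ be the string that records $(p_{s,1},\dots,p_{s,j-1})$. Define
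$$P_{s,j}=Y_{s,j}(r_{s,j},M_{s,j},\sigma).$$
We also write $P$ for the union of these sets. Note that $w(P)=1$, and that $w(P_{s,j})$ does not depend on $s$.

### D.4 Epochs, Histories, and Tests

Each cell has a *table* of Boolean variables, divided into $k_L$ entries. An entry is long enough to hold the *name* of a VO of the cell. Names are binary codewords from Lemma 3, so distinct names differ in at least a quarter of their bits.

For $k\in[k_j]$, let $I(j,k)$ be the $k$-th of $k_j$ equal intervals of entries. A plan fills the tables of its unit. In a cell of direction $j$, it writes the name of its VO at the $k$-th point of the line into every entry of $I(j,k)$.

There are $J$ epochs, and epoch $i$ has $m_i$ units. We define them inductively, together with *histories*. The only history of length $0$ is empty, and $m_0=1$. Histories of a given length are written injectively as nonempty bit strings of a fixed length. For $i=1,\dots,J$, proceed as follows.

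1. If $i\ge2$, let $z_i$ be the concatenation of all tables of the earlier epochs. The tables of epoch $i'$ are repeated $m_{i-1}/m_{i'}$ times, so that all these epochs take equal space. Apply Lemma 4 to a circuit that checks that $h$ is a history of length $i-1$ and that $z_i$ is filled by its plans. This gives proof variables $\pi_i$ and a list of tests. A query to a repeated bit refers to the underlying table variable.

2. Let $m_i$ be the least power of two that is at least $m_{i-1}$, at least the number of these tests, and large enough for Lemma 3 to give a code $\mathrm{Lay}_i$ from histories of length $i-1$ to $\Theta^{m_i}$. If $i\ge2$, assign the tests cyclically to the units of epoch $i$.

3. A history of length $i$ consists of a history $h$ of length $i-1$ and a plan for each unit $u$ of epoch $i$, where the plan for $u$ has layout $\mathrm{Lay}_i(h)_u$.

Histories can be checked in polynomial time. Each epoch is polynomial in the size of the earlier ones, and $J$ is constant. So $N$ is polynomial in $n$.

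### D.5 Objective and Forbidden Sets

Let $v_i(S)$ be the average value of the cells of epoch $i$, and let $v(S)=\frac1J\sum_iv_i(S)$. The coverage weights are reciprocals of polynomially bounded powers of two.

VOs make *assertions* about the table and proof variables.

- A VO in an epoch $i\ge2$ asserts that the $q$ bits read by its unit's test equal its view.
- Two VOs of one cell whose points differ exactly in coordinate $j$ make a joint assertion. For each of the two, if its $j$-th coordinate is $k$, then every entry in $I(j,k)$ of the cell's table holds its name.

The forbidden sets are:

- (F1) two VOs of one cell whose points do not differ in exactly one coordinate;
- (F2) a single VO whose view fails the test of its unit;
- (F3) any set of at most four VOs whose assertions contradict each other.

Points that pairwise differ in exactly one coordinate lie on a common line. By (F1), inequality (5) therefore applies to every feasible set in every cell.

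Each assertion fixes the values of some variables and involves at most two VOs. By (F3), every feasible set admits an assignment of all variables that satisfies all of its assertions.

## Appendix E: Proof of Proposition 3

### Part A: A True Formula Gives a Good Sequence

Let $\boldsymbol l^\mu$ list the epochs in order, and the units of each epoch one after another. Within a unit, it lists the blocks in the order of mode $\mu$. The order inside a block is arbitrary.

Suppose that $\varphi_\mu$ is true. We describe a policy that builds a history as it goes.

At the start of epoch $i$, the policy holds a history $h$ of length $i-1$ and fills the earlier tables from it. If $i\ge2$, it chooses $\pi_i$ so that all tests pass. For each unit $u$, it takes mode $\mu$, layout $\mathrm{Lay}_i(h)_u$, and the view formed by the bits that the unit's test reads. In epoch 1 the view is arbitrary.

At the start of round $s$ of a unit, all earlier challenges are known. Lemma 5(i) supplies $g_s$ in each of the $L$ logs, and so determines every $M_{s,j}$.

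At the $k$-th point of the line of a cell $c$ of direction $j$, there are $d$ VOs with the required symbol and view. The policy accepts the first available one and uses its coin as entry $(c,k)$ of $r_{s,j}$. Entries that are not set in this way are set to $1$.

The logs are valid, and the accepted VOs of each unit belong to its plan. All assertions agree with the chosen tables and proofs, so the accepted set is feasible. Each point of each line is filled with probability at least $1-\varepsilon$. Now (5) and Lemma 1 give (i).

### Part B: The Scores

Fix any sequence $\boldsymbol l$. The *time* of a VO is its position in $\boldsymbol l$. Sort the VOs of each block by time, and cut them into $L$ consecutive *slices* of equal size. The time of the first VO of a slice is a *stamp* of that block.

A mode $\mu$ is *visible* in a unit if one can choose $\varepsilon B$ of its blocks, and one stamp of each, so that the stamps increase along the order of mode $\mu$. This is a longest increasing subsequence computation. Let $y_\mu(\boldsymbol l)$ be the average, over the epochs, of the fraction of units in which $\mu$ is visible.

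For each mode visible in a unit, choose a witnessing set of $\varepsilon B$ among the unit's $LB$ stamps. Suppose that two such modes differ in coordinate $i$. Their common stamps belong to distinct blocks, and the two orders agree on these blocks. So no two of these blocks first differ in coordinate $i$. Among them, coordinate $i$ is determined by the preceding coordinates, and there are at most $B/n$ of them.

For $n\ge2L/\varepsilon^2$, Lemma 2 applies with $\gamma=\varepsilon/L$. Fewer than $2L/\varepsilon=\varepsilon R$ modes are visible in each unit, so $\sum_\mu y_\mu(\boldsymbol l)\le\varepsilon R$.

Relabeling the blocks carries any mode's order to any other, and it preserves the uniform distribution on sequences. All scores therefore have the same mean under that distribution. This proves (ii).

### Part C: Most Layouts Are Balanced

For the rest of the proof, $\boldsymbol l$ is fixed. A block is *balanced* under a layout if, for every slice of the block and every $j$, the VOs in that slice that are active with direction $j$ have total weight at most
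$$\frac{2\varepsilon}{LB}.\tag{6}$$
Let $\phi_u(\theta)$ be the fraction of blocks of unit $u$ that are not balanced under $\theta$.

Take $\theta$ uniformly from $\Theta$. A given VO is active with direction $j$ with probability $k_j/(L|\mathcal G|)$. A slice has $C|\mathcal G||\Lambda|/L$ VOs, so the expected number active with direction $j$ is $C|\Lambda|k_j/L^2$. Since $|\Lambda|=\varepsilon L$, bound (6) allows twice this number.

The $C$ cells contribute independently, each at most $|\Lambda|k_j$. By Hoeffding's inequality and a union bound over slices and directions,
$$\mathbb E_\theta\,\phi_u(\theta)\le L^2\exp(-2C/L^4)\le\varepsilon^2/3.\tag{7}$$

Call a history $h$ of length $i-1$ *bad* if the average of $\phi_u(\mathrm{Lay}_i(h)_u)$ over the units $u$ of epoch $i$ exceeds $\varepsilon$. The set of bad histories depends on $\boldsymbol l$ but not on the availabilities.

**Lemma 6.** *For each $i\in[J]$, there are fewer than $|\Theta|$ bad histories of length $i-1$. With probability $1-e^{-\Omega(n)}$, the available VOs of every plan in every bad history have weight at most $\beta+\varepsilon$.*

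*Proof.* Suppose that there are $|\Theta|$ bad histories of length $i-1$. Let $\chi_u(\theta)$ be the fraction of them that assign layout $\theta$ to unit $u$. The agreement bound of Lemma 3 gives
$$\frac1{m_i}\sum_{u,\theta}\chi_u(\theta)^2\le\frac1{|\Theta|}+\frac3{2|\Theta|}\le\frac3{|\Theta|}.$$
By Cauchy–Schwarz, $\phi_u^2\le\phi_u$, and (7),
$$\varepsilon<\frac1{m_i}\sum_{u,\theta}\chi_u(\theta)\phi_u(\theta)\le\sqrt{\frac3{|\Theta|}\cdot\frac{|\Theta|\varepsilon^2}3}=\varepsilon,$$
a contradiction.

The bad histories thus contain polynomially many plans. The weights in a plan sum to one, and each is at most $1/n$. Hoeffding's inequality bounds the failure probability of each plan by $\exp(-2\varepsilon^2n)$. ∎

### Part D: One Unit

Fix an optimal deterministic policy that keeps the accepted set feasible. Let $S_\tau$ be the set accepted up to time $\tau$, and let $S=S_N$.

**Lemma 7.** *With probability $1-e^{-\Omega(n)}$, the following holds simultaneously for all units $u$ and all plans $P$ for $u$. Let $P$ have mode $\mu$ and layout $\theta$. If $\varphi_\mu$ is false, or if $\mu$ is not visible in $u$, then*
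$$w(S\cap P)\le\beta+9\varepsilon+\phi_u(\theta).$$

*Proof.* **Step 1: Short lists of challenges.** Fix a unit, a mode, and a layout, and consider a cell of direction $j'$. A string $M\in\{0,1\}^{b_{j'}}$ is *exposed* in this cell at time $\tau$ if, for at least $\varepsilon k_{j'}$ indices $k$, the set $S_\tau$ has a VO with symbol $\mathrm{Enc}_{j'}(M)_k$ at the $k$-th point of the cell's line.

A feasible set has at most one VO at each point. The index sets of two exposed strings can therefore meet only where their codewords agree. By Lemma 2, fewer than $2/\varepsilon$ strings are exposed in a cell.

Define $\mathcal R_{s,j}(\tau)\subseteq\mathbb F_j$ as follows. Take each string exposed at time $\tau$ in a cell of direction $j'>j$ and round $s'\ge s$. Read from it a prefix of round $s'$ over $\mathbb F_j$, ignoring malformed strings.

- If $s'=s$, include the set $Z$ of that prefix.
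- If $s'>s$, include the challenge of round $s$ recorded in that prefix.

The list $\mathcal R_{s,j}(\tau)$ has at most $(2BC/\varepsilon)\cdot4nB$ members. It is determined by the availabilities up to time $\tau$.

**Step 2: A listed challenge gives no advantage.** Condition on the availabilities up to time $\tau$. Take $r\in\mathcal R_{s,j}(\tau)$, any $M\in\{0,1\}^{b_j}$, and any view $\sigma$. The set $Y=Y_{s,j}(r,M,\sigma)$ is now fixed and has at most $Ck_j$ members. Except with probability $\exp(-2\varepsilon^2k_j/C)$, at most $\beta|Y|+\varepsilon k_j$ of its members after time $\tau$ are available.

For each $j$, take a union bound over all units, modes, layouts, rounds, times, listed challenges, strings $M$, and views. There are at most $\mathrm{poly}(n)\cdot2^{k_j/n}$ choices. Since $k_j\ge n$, all the bounds hold together with probability $1-e^{-\Omega(n)}$.

Assume this event. As $C\ge L$, every plan $P$ satisfies the following, where the lists are those of its own mode and layout:
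$$r_{s,j}\in\mathcal R_{s,j}(\tau)\quad\Longrightarrow\quad w\big((S\setminus S_\tau)\cap P_{s,j}\big)\le\beta\,w(P_{s,j})+\frac{\varepsilon}{LB}.\tag{8}$$

**Step 3: Early, middle, and late VOs.** Fix any plan $P$. A cell of direction $j$ is *triggered* when the $(\varepsilon k_j)$-th VO of $P$ in it is accepted. Let $\tau_{s,j}$ be the first time at which a cell of round $s$ with direction at least $j$ is triggered, or $\infty$ if there is none. Then
$$\tau_{s,1}\le\dots\le\tau_{s,L}\le\tau_{s,L+1}=\infty.$$
Once a cell of round $s'$ and direction $j'$ is triggered, $M_{s',j'}$ is exposed in it.

Unbalanced blocks contribute at most $\phi_u(\theta)$ to $w(S\cap P)$. In the balanced blocks, split the VOs of $S\cap P_{s,j}$ into three classes.

*Early* VOs have times at most $\tau_{s,j}$. Each cell has at most $\varepsilon k_j$ of them, so their total weight in the unit is at most $\varepsilon$.

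*Middle* VOs have times in $(\tau_{s,j},\tau_{s,j+1}]$. For a fixed round, these $L$ intervals are disjoint, and the $L$ slices are consecutive. So at most $2L$ pairs of an interval and a slice meet. By (6), the middle VOs have weight at most $4\varepsilon/B$ in each block, and at most $4\varepsilon$ in the unit.

*Late* VOs have times after $\tau_{s,j+1}$. We bound their weight in two cases.

**Case 1: $\varphi_\mu$ is false.** Fix $j$. By Lemma 5(ii), $r_{s,j}\in Z(p_{s,j})$ in all but at most $\varepsilon B$ rounds. Since $w(P_{s,j})$ does not depend on $s$, the exceptional pairs $(s,j)$ have total weight at most $\varepsilon$.

Consider any other pair that has a late VO. At time $\tau_{s,j+1}$, a string recording $p_{s,j}$ is exposed. Hence $r_{s,j}\in\mathcal R_{s,j}(\tau_{s,j+1})$, and (8) applies. Summing over all pairs bounds the late weight by $\beta+2\varepsilon$.

**Case 2: $\mu$ is not visible.** Put $\tau'_{s,j}=\min_{s'>s}\tau_{s',j+1}$, where an empty minimum is $\infty$. If this time is finite, a string recording $r_{s,j}$ is exposed then. By (8), the accepted VOs of $P_{s,j}$ after time $\tau'_{s,j}$ have weight at most $\beta+\varepsilon$, summed over all pairs.

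The other late VOs have times in the *window* $(\tau_{s,j+1},\tau'_{s,j}]$. For fixed $j$ and $s<s'$, every time in the window of round $s$ precedes every time in the window of round $s'$. Since $\mu$ is not visible, fewer than $\varepsilon B$ of these windows contain a stamp of their own block. The corresponding pairs $(s,j)$ have total weight at most $\varepsilon$.

Every other window meets at most one slice of its block. By (6), these windows contribute at most $LB\cdot2\varepsilon/(LB)=2\varepsilon$. The late weight is therefore at most $\beta+4\varepsilon$.

Adding the three classes and the unbalanced blocks proves the lemma. ∎

### Part E: All Epochs

Assume the events of Lemmas 6 and 7. Fix an assignment of the variables that satisfies all assertions of $S$. By (5), $v_i(S)\le1+L/n$ for every epoch.

**Step 1: Decoding a history.** Let $i^*$ be the last epoch in which $S$ meets at least a fraction $\varepsilon$ of the units, or $i^*=1$ if there is none. Every later epoch has value at most $\varepsilon(1+L/n)$. If $i^*=1$, then $v(S)\le2\varepsilon+L/n$, which implies (10) below. So suppose that $i^*\ge2$.

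By (F2), the test of every unit that $S$ meets passes. Under the cyclic assignment, no test is used more than twice as often as the average. Hence at least a fraction $\varepsilon/2\ge\delta$ of the tests of epoch $i^*$ pass. By Lemma 4, $z_{i^*}$ is within distance $\varepsilon/4$ of the tables of some history $h$ of length $i^*-1$.

Call a table entry *wrong* if $S$ asserts a name for it that differs from its name under $h$. For $i<i^*$, let $\delta_i$ be the fraction of wrong entries in epoch $i$. Distinct names differ in at least a quarter of their bits, and the epochs take equal space in $z_{i^*}$. Therefore $\sum_{i<i^*}\delta_i\le\varepsilon J$.

**Step 2: Comparing values with weights.** For $i<i^*$, let $A_i$ be the average of $w(S\cap P)$ over the plans $P$ of $h$ in epoch $i$. We claim that
$$v_i(S)\le A_i+\delta_i+\frac{L+1}n.\tag{9}$$

Consider one cell, whose direction under its plan $P$ is $j'$. If $S$ has at most one VO there, the cell value is at most $L/n$. Otherwise, the VOs of $S$ in the cell lie on a line of some direction $j$. Each of them that is outside $P$ makes its own fraction $1/k_j$ of the table wrong.

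Suppose that $m$ of them are in $P$. If $m\ge2$, then $j=j'$. If $m\le1$, then $m/k_j\le1/n$. In both cases $m/k_j\le m/k_{j'}+1/n$. Applying (5) and averaging over the cells gives (9).

**Step 3: Bounding the weights.** Let $i^\circ$ be the largest $i<i^*$ for which the first $i-1$ epochs of $h$ form a bad history, or $i^\circ=1$ if there is none.

For $i<i^\circ$, the plans of epoch $i$ belong to a bad history. Lemma 6 gives $A_i\le\beta+\varepsilon$.

For $i^\circ<i<i^*$, the layouts of epoch $i$ come from a history that is not bad. Let $\bar y_i$ be the fraction of units of epoch $i$ in which the mode of some true formula is visible. Lemma 7 applies to all other units, so $A_i\le\beta+10\varepsilon+\bar y_i$.

The two epochs $i^\circ$ and $i^*$ make up a fraction $2/J=2\varepsilon$ of all epochs. Averaging the bounds gives
$$v(S)\le\beta+13\varepsilon+\frac{L+1}n+\sum_{\mu:\ \varphi_\mu\text{ is true}}y_\mu(\boldsymbol l).\tag{10}$$

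The assumed events fail with probability $e^{-\Omega(n)}$, and $v(S)\le1+L/n$ always holds. All constants are independent of $\boldsymbol l$ and of the formulas. For large $n$, taking expectations proves (iii). ∎

## Appendix F: Preliminary Lemmas III

The first lemma turns a low payoff into a low realized welfare. Assume that $\beta+18\varepsilon\le1$. Let $v_0$ be the least multiple of $\varepsilon$ that is at least $\beta+17\varepsilon$, so that $v_0<\beta+18\varepsilon$.

Enlarge the problem of Appendix D by $d$ *rival* VOs. Each rival adds $v_0$ to the objective, and every pair of VOs containing a rival is forbidden. By Lemma 1, this gives another simple instance.

**Lemma 8.** *Let $\boldsymbol l'$ be a sequence for the enlarged instance, and let $\boldsymbol l$ be its restriction to the original instance. Then $U^{\boldsymbol l'}\ge U^{\boldsymbol l}$. If $U^{\boldsymbol l}\le\beta+15\varepsilon$, then $\Psi^{\boldsymbol l'}=v_0$.*

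*Proof.* A selection policy may ignore the rivals, which gives the first claim.

For the second, let $W_k$ refer to $\boldsymbol l'$, and let $e=l'_k$. If $e$ is a rival, then $W_k(\{e\})=v_0$. If $\{e\}$ is infeasible, then $W_k(\{e\})<0$.

In the remaining case, an optimal continuation from $\{e\}$ stays feasible and so accepts no rival. The set $S$ that it adds can be produced by a feasible policy for $\boldsymbol l$. Since $v(S\cup\{e\})\le v(S)+v(\{e\})$, Proposition 1 gives
$$W_k(\{e\})\le U^{\boldsymbol l}+L/n<\beta+16\varepsilon\le(1-\varepsilon)v_0.$$

Before the first rival, waiting for an available rival shows that $W_k(\emptyset)\ge(1-\varepsilon)v_0$. So no agreement is reached before the first rival.

All the values $W_k(\{l'_k\})$ are at most $v_0$. Backward induction in (1) then gives $W_k(\emptyset)\le v_0$ for every $k$. The MNO therefore signs with the first rival. Any further agreement would lead to negative welfare, so none is reached. ∎

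**Lemma 9.** *Fix $R\ge3$. Suppose that an oracle, given $R$ formulas of which at most one is true, names a false one. With this oracle, the truth of any formula can be decided in polynomial time.*

*Proof.* A *guess* for a finite set of formulas assigns a truth value to each of them. The statement that a guess is entirely correct can be written as a formula of polynomial size. At most one of several distinct guesses is correct. The oracle can therefore prune any list of distinct guesses to fewer than $R$, without removing the correct one.

Let $\varphi$ have $\nu$ quantifiers. For $i=0,\dots,\nu$, we maintain a set $\Phi_i$ of at most $R^2$ formulas, each obtained by fixing the first $i$ variables of $\varphi$. We also maintain a list of fewer than $R$ guesses for $\{\varphi\}\cup\Phi_i$, with two properties:

- the list contains the correct guess;
- every listed guess that is wrong on $\varphi$ is wrong on some member of $\Phi_i$.

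Start with $\Phi_0=\{\varphi\}$ and both guesses.

For the next step, let $\Phi'$ contain the two children of each member of $\Phi_i$, obtained by fixing its next variable. Extend every listed guess to $\Phi'$ in all ways consistent with the quantifier on that variable. The number of extensions is bounded by a constant. The correct guess is among them, and an extension that is wrong on a parent is wrong on one of its children.

Prune this list. For each pair of survivors that disagree on $\Phi'$, put one formula of $\Phi'$ on which they disagree into $\Phi_{i+1}$. The correct guess survives, so a survivor that is wrong on $\Phi'$ is wrong on $\Phi_{i+1}$. Restricting the guesses to $\{\varphi\}\cup\Phi_{i+1}$ and removing duplicates preserves both properties.

The formulas in $\Phi_\nu$ have no variables and can be evaluated directly. Some listed guess is right on all of them, and any such guess is right on $\varphi$. ∎

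## Appendix G: Proofs of Theorems 1 and 2 and Corollary 1

Choose $\varepsilon\le\eta/20$ with $1/\varepsilon$ a power of two. Then
$$v_0<\beta+18\varepsilon<(\beta+\eta)(1-\varepsilon).\tag{11}$$

*Proof of Theorem 1.* Given $\varphi$, set every $\varphi_\mu$ equal to $\varphi$ and build the enlarged instance. Let $\boldsymbol l^0$ be $\boldsymbol l^1$ followed by the rivals, and let $V=1-\varepsilon$ in our unit of money.

If $\varphi$ is true, Proposition 3(i) and Lemma 8 give case (i). If $\varphi$ is false, Proposition 3(iii) and Lemma 8 show that every sequence realizes welfare $v_0$. By (11), this is case (ii). Membership in PSPACE follows by evaluating (1) depth first. ∎

*Proof of Theorem 2.* We implement the oracle of Lemma 9. Given $R$ formulas of which at most one is true, build the enlarged instance and obtain a sequence $\boldsymbol l'$ satisfying (2). Let $\boldsymbol l$ be its restriction to the original VOs. Name a mode $\mu$ with the least score. By Proposition 3(ii), $y_\mu(\boldsymbol l)\le\varepsilon$.

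Suppose that $\varphi_\mu$ is true. It is then the only true formula, so Proposition 3(iii) gives $U^{\boldsymbol l}\le\beta+15\varepsilon$. Lemma 8 gives $\Psi^{\boldsymbol l'}=v_0$. On the other hand, Proposition 3(i) and Lemma 8 give $U^{\max}\ge1-\varepsilon$ for the enlarged instance. By (11), this contradicts (2). So $\varphi_\mu$ is false, and Lemma 9 applies.

Finally, Proposition 2 shows that a solution of task (i) or task (ii) satisfies (2). ∎

*Proof of Corollary 1.* Proposition 2 gives $U^{\rm ave}\ge U^{\min}\ge\beta U^{\max}$. Hence $\mathrm{NMD}\le\mathrm{NMG}\le1/\beta-1$.

Apply Proposition 3 to a list with exactly one true formula. Part (i) gives $U^{\max}\ge1-\varepsilon$. Parts (ii) and (iii) give $U^{\rm ave}\le\beta+15\varepsilon$. Letting $\varepsilon$ tend to zero completes the proof. ∎

## Appendix H: Proof of Theorem 3

By Theorem 2, it suffices to reduce exact sequencing of a simple instance to the one-period problem. We may assume that $N\ge3$ and $T\ge1$.

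Let $\zeta$ be the reciprocal of the $N$-th power of the denominator of $\beta$. By (1), every payoff $U^{\boldsymbol l}$ of the simple instance is an integer multiple of $\zeta$.

**Part A: Fillers.** Put $x_t(S)=\sum_{e\in S}X_e^t$ and $\omega_e=Q_e+\sum_t(1+a_t)X_e^t$. Then
$$\Psi(S)=\sum_{e\in S}\omega_e-\sum_ta_t\max\{x_t(S)-c_t,0\}.$$

We give each VO a *load* with two coordinates, $t$ and $\bar t$, for each period. An original VO has load $X_e^t$ in coordinate $t$ and zero in $\bar t$. For each period, add $m$ *filler* VOs of each of three kinds, where $m$ is a multiple of $N$ chosen below:

- load one in coordinate $t$ only, with $\omega_e=0$;
- load one in coordinate $\bar t$ only, with $\omega_e=0$;
- load one in both $t$ and $\bar t$, with $\omega_e=a_t$.

The *target* load is $N$ in coordinate $t$ and $N-c_t$ in coordinate $\bar t$.

Suppose that a set $S'$, whose original VOs form the set $S$, meets the target exactly. Its number of third-kind fillers for period $t$ is at most
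$$\min\{N-x_t(S),\,N-c_t\}=N-c_t-\max\{x_t(S)-c_t,0\}.$$
Write $\omega(S')=\sum_{e\in S'}\omega_e$ and $A=\sum_ta_t(N-c_t)$. Then
$$\omega(S')\le\Psi(S)+A.\tag{12}$$
Every $S$ can be completed to meet the target with equality in (12), using at most $N$ fillers of each kind per period.

**Part B: One period.** Read loads as digits in base $N+2m+1$, so that no sum of loads produces a carry. Let $Y_e$ be the integer for VO $e$, and let $G\ge1$ be the integer for the target. Put
$$\Omega=1+\sum_e|\omega_e|,\qquad\xi=\frac1{16\,\Omega\,(G+1)},$$
where the sum includes the fillers. Then $|\omega(S')|\le\Omega$ for every $S'$. By the equality case of (12), also $|\Psi(S)+A|\le\Omega$ for every $S$.

The new instance has one period, with benefit function $\sqrt x$. VO $e$ has traffic $GY_e$ and net benefit $\xi\omega_e-Y_e/2$. With $Y=\sum_{e\in S'}Y_e$, the welfare of $S'$ is
$$\Psi'(S')=\frac G2-\frac{(\sqrt Y-\sqrt G)^2}2+\xi\,\omega(S').$$

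If $Y=G$, the target is met and (12) applies. Otherwise, the subtracted term is at least $1/(8(G+1))=2\xi\Omega$. In both cases,
$$\Psi'(S')\le G/2+\xi(\Psi(S)+A).$$

Let $\boldsymbol l'$ be any sequence for the new instance, with restriction $\boldsymbol l$. A policy for $\boldsymbol l'$ induces a randomized policy for $\boldsymbol l$, because the fillers' availabilities are independent of the others. By Proposition 1,
$$U^{\boldsymbol l'}\le G/2+\xi(U^{\boldsymbol l}+A).\tag{13}$$

**Part C: A nearly matching sequence.** Let $U^{\max}$ refer to the simple instance. Take one of its optimal sequences and append the fillers. Play its optimal selection policy, and then accept the numbers of fillers needed for equality in (12).

Split the fillers of each kind and period into $N$ groups of size $m/N$. The completion succeeds if every group has an available member. It therefore fails with probability at most $3TN(1-\beta)^{m/N}$.

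Even on failure, $0\le Y\le G$. The loss is then at most $G/2+2\xi\Omega\le G$. So the optimal payoff of the new instance is at least
$$G/2+\xi(U^{\max}+A)-3TNG(1-\beta)^{m/N}.\tag{14}$$

If the simple instance has size $n$, then $\log(G/\xi)=O(T\log(mn))$ and $\log(1/\zeta)=O(N)$. A polynomially large $m$ therefore makes the last term of (14) smaller than $\xi\zeta$. All numbers in the new instance then have polynomial bit length.

By (13) and (14), the restriction $\boldsymbol l$ of any optimal sequence of the new instance satisfies $U^{\boldsymbol l}>U^{\max}-\zeta$. Both payoffs are multiples of $\zeta$, so $\boldsymbol l$ is optimal for the simple instance. ∎
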